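# Bound Inverse Tension Problems and Fixed-Charge Flows in Networks with an Excluded Minor

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *bound inverse minimum cost tension problem* a feasible tension is given, and the arc bounds must be changed as little as possible, in the weighted rectilinear norm, so that this tension becomes optimal. We show that this is an uncapacitated fixed-charge flow problem on the same underlying graph. We then approximate fixed-charge flows, with capacities and nonnegative linear costs allowed, in every class of directed networks whose underlying graphs exclude a fixed minor.

For $m$ arcs, integer capacities and integer supplies of total $B$, we obtain ratio $O(m^{\varepsilon}\log 2B)$ in polynomial time for every fixed $\varepsilon>0$, and ratio $2^{O(\sqrt{\log m})}\log 2B$ in quasi-polynomial time. The latter improves to $O(\log^9 m\cdot\log 2B)$ for planar and bounded genus networks. Together with a known hardness theorem, this gives a dichotomy for polynomially bounded integer data. Unless NP has quasi-polynomial algorithms, ratio $2^{O(\sqrt{\log m})}$ is attainable in quasi-polynomial time on a minor-closed class if and only if the class omits some graph. The main tool is a theorem on ordering the paths of an acyclic flow so that consecutive paths differ little.

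**Keywords:** inverse problems, tension problems, fixed-charge flows, graph minors, approximation algorithms

## 1 Introduction

An inverse optimization problem asks for the smallest change of data that makes a prescribed solution optimal. For network problems, the difficulty depends on which data may change. Changing costs under the rectilinear norm leads to another linear network problem, as Ahuja and Orlin [1] proved for flows and Güler [14] for tensions. Changing the capacities of a flow problem is NP-hard, by Güler and Hamacher [15]. The corresponding problem for the bounds of a tension was left open in [14].

We identify it with a case of *fixed-charge flow*, where a charge is paid for each arc that is used. For one source and one sink, this problem is also called fixed cost flow or single-pair capacitated network design. Even *et al.* [12] and Chakrabarty *et al.* [5] proved it as hard to approximate as label cover. The general guarantees in the literature grow linearly with the flow value or the size of a largest bond [4, 5]. Better ratios are known for special cost and demand structures [9, 16].

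Planarity has recently helped with directed design problems that have no capacities. Friggstad and Mousavi [13] treated Steiner trees, and Chekuri and Jain [8] treated Steiner forests. Their requirements concern reachability, whereas a fixed-charge flow must balance exact quantities. We know of no earlier subpolynomial ratio for it on minor-free networks, even in quasi-polynomial time. Our aim is to provide one for polynomially bounded supplies.

Let $G=(N,A)$ be a connected digraph with $n$ nodes and $m\ge2$ arcs. For $x\in\mathbb R^A$, let $\partial x(v)$ be the outflow minus the inflow at $v$. A *tension* is a vector of potential differences along the arcs. The minimum cost tension problem minimizes $\sum_e c_e\theta_e$ over tensions with $t\le\theta\le T$. We assume that $c$ is integral. Given a feasible $\hat\theta$ and weights $\omega_e>0$, the *bound inverse problem* (BIMCT) asks for bounds $\hat t\le\hat\theta\le\hat T$ under which $\hat\theta$ is optimal, minimizing
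$$\sum_{e\in A}\omega_e\big(|\hat t_e-t_e|+|\hat T_e-T_e|\big).$$
Infinite bounds cannot be changed.

In the *fixed-charge flow problem* (FCF) we are given integer supplies $\beta_v$, capacities $u_e$ that are integer or infinite, and rational charges $g_e\ge0$ and unit costs $\ell_e\ge0$. The problem is
$$\min\Big\{\sum_{e:\,x_e>0}g_e+\sum_e\ell_ex_e\ :\ \partial x=\beta,\ 0\le x\le u\Big\}.$$
We write $B=\sum_v\max(\beta_v,0)$. All instances are assumed feasible, with $B\ge1$. Minors and embeddings refer to the underlying undirected simple graph.

Our main new ingredient is Theorem 7, which orders the paths of a flow so that the charged arcs enter and leave the list few times on average. The quantity it bounds resembles the crossing number of a spanning path [7]. Its proof uses random sampling in the style of Clarkson and Shor [10], and the structure theorem of Robertson and Seymour [18]. The algorithm combines recursive greedy search [6] with exponential congestion prices [2]. A related general method for dynamic programs with packing constraints is due to Bamas *et al.* [3].

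Section 2 relates the two problems and states the main results. Section 3 introduces ordered path decompositions. Sections 4 and 5 construct them on surfaces and in minor-free graphs. Section 6 gives the algorithm, and Section 7 concludes.

## 2 Bound Inverse Minimum Cost Tension Problem Under $L_1$ Norm

Call an FCF instance *pure* if $u=\infty$ and $\ell=0$.

**Proposition 1.** *BIMCT and pure FCF reduce to each other in polynomial time, preserving the underlying graph and the objective values. The FCF instance obtained from BIMCT has $B\le\sum_e|c_e|$. The BIMCT instance obtained from FCF has $0\le c_e\le B$.*

**Proof:** By complementary slackness [19], $\hat\theta$ is optimal for $(\hat t,\hat T)$ if and only if there is a circulation $\varphi$ such that $x=c-\varphi$ satisfies
$$x_e>0\ \Rightarrow\ \hat t_e=\hat\theta_e,\qquad x_e<0\ \Rightarrow\ \hat T_e=\hat\theta_e .$$
The vectors $c-\varphi$ are exactly those with $\partial x=\partial c$. Hence it suffices to leave each bound alone or move it to $\hat\theta_e$.

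Give $e$ the charge $\omega_e(\hat\theta_e-t_e)$, and add a reverse arc with charge $\omega_e(T_e-\hat\theta_e)$. Omit arcs of infinite charge, and put $\beta=\partial c$. A set of bound changes is sufficient exactly when the corresponding arcs support a feasible flow.

Conversely, given a pure instance, let $c$ be an integral acyclic feasible flow. Put $\hat\theta=0$, $t=-g$, $T=\infty$ and $\omega=1$. The construction above returns the given instance. ■

We use the following theorem [5, Theorem 1.4 of the arXiv version]; see also [12]. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, directed FCF with one source, one sink and $\ell=0$ cannot be approximated within $2^{\log^{1-\delta}n}$, for any fixed $0<\delta<1$. The proof is a gap reduction with polynomially bounded capacities, so it also excludes quasi-polynomial algorithms.

**Corollary 2.** *The same hardness holds for BIMCT with polynomially bounded integer costs.*

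**Proof:** Replace each arc $e=(p,q)$ by a node $z_e$ with demand $u_e$ and two uncapacitated arcs $(p,z_e)$ and $(q,z_e)$, with charges $g_e$ and $0$. Increase the supply of $q$ by $u_e$. A flow $x_e$ corresponds to flows $x_e$ and $u_e-x_e$ on the new arcs. Now apply Proposition 1. ■

Our main result is the following.

**Theorem 3.** *Let $\mathcal G$ be a class of graphs excluding a fixed minor. FCF on networks in $\mathcal G$ has deterministic approximation algorithms with*

1. *ratio $O(m^\varepsilon\log 2B)$ in polynomial time, for each fixed $\varepsilon>0$;*
2. *ratio $2^{O(\sqrt{\log m})}\log 2B$ in time $m^{O(\log m)}$ times a polynomial in the input length.*

*If every graph in $\mathcal G$ embeds in a fixed surface after deleting a bounded number of nodes, the second ratio is $O(\log^9m\cdot\log 2B)$. The constants depend only on $\mathcal G$ and $\varepsilon$. The same statements hold for BIMCT, with $\sum_e|c_e|$ in place of $B$.*

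Combining this with Corollary 2 settles the following question for all minor-closed classes.

**Corollary 4.** *Assume $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, and let $\mathcal G$ be minor-closed. BIMCT on $\mathcal G$ with polynomially bounded integer costs has a quasi-polynomial $2^{O(\sqrt{\log m})}$-approximation if and only if $\mathcal G$ is not the class of all graphs.*

## 3 Sweeps of Acyclic Flows

In Sections 3–5, flows are nonnegative and integral and have acyclic support. Parallel arcs are allowed. We write $W(f)$ for the total charge of the support of $f$. The number $\Lambda\ge2$ is an upper bound on $\sum_ef_e$.

**Definition 5.** A ***sweep*** from $p$ to $q$ is a sequence $\mathcal S=(P_1,\dots,P_Q)$ of directed $p$–$q$ paths in an acyclic digraph. Its ***load*** on an arc is the number of its paths containing that arc. Its ***variation*** is
$$\operatorname{var}(\mathcal S)=\sum_{i=1}^Q g(P_i\setminus P_{i-1}),\qquad P_0=\emptyset .$$

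A *run* of $e$ is a maximal interval of indices whose paths contain $e$. Thus $e$ contributes $g_e$ to the variation once per run. The following facts are immediate, and they also hold for charges on nodes.

**Property 6.**

1. *Listing sweeps with the same ends one after another does not increase their total variation.*
2. *Neither does joining, term by term, a $p$–$q$ sweep and a $q$–$r$ sweep of equal length.*
3. *Passing to a subsequence does not increase the variation.*
4. *Cutting a sweep into consecutive parts increases the total variation by at most the largest charge of a path per cut.*

**Theorem 7.** *Let $\mathcal G$ exclude a fixed minor. Let $f$ be an $s$–$t$ flow whose support, after deleting $s$ and $t$, is a subgraph of a member of $\mathcal G$. Then $f$ is the load of a sweep of variation at most $\sigma W(f)$, where $\sigma=2^{O(\sqrt{\log\Lambda})}$. If the members of $\mathcal G$ embed in a fixed surface after deleting a bounded number of nodes, then $\sigma=O(\log^6\Lambda)$.*

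Some restriction on the graph is necessary. Consider the $k^2$ paths $s\to a_i\to b_j\to t$, with charge one on the arcs at $s$ and $t$ and zero elsewhere. Here $W=2k$, but every sweep has variation at least $k^2$.

The proof needs flows with several terminals. A *$Y$-flow* is conserved at every node outside the set $Y$. It decomposes into paths that have both ends in $Y$ and no interior node in $Y$. Let $V(f,Y)$ be the minimum total variation of a collection of sweeps with ends in $Y$ and total load $f$. This quantity is subadditive in $f$. By Property 6, one sweep per pair of ends suffices.

Suppose that $f$ is the total load of sweeps $\mathcal S_a$. Their *quotient flow* $f'$ has one arc $a$ for each sweep, joining its ends. The flow on $a$ is the length of $\mathcal S_a$. The charge of $a$ is any upper bound on the charges of the paths of $\mathcal S_a$. The quotient is acyclic, $\partial f'=\partial f$, and $\sum_af'_a\le\Lambda$.

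**Lemma 8.** *If $f$ is a $Y$-flow, then $V(f,Y)\le V(f',Y)+\sum_a\operatorname{var}(\mathcal S_a)$.*

**Proof:** Go through the paths of an optimal collection for $f'$, sweep by sweep. Replace the $i$-th occurrence of $a$ by the $i$-th path $P_i$ of $\mathcal S_a$. If this occurrence continues a run of $a$, it contributes at most $g(P_i\setminus P_{i-1})$. Otherwise it contributes at most the charge of $a$, which $V(f',Y)$ pays for that run. ■

**Lemma 9.** *If $f$ is a $Y$-flow, $Y\subseteq Y'$ and $|Y'|\le\tau$, then $V(f,Y)\le V(f,Y')+\tau^3W(f)$.*

**Proof:** Take the quotient of an optimal collection for $Y'$. It has at most $\tau^2$ arcs, and we give each the charge $W(f)$. Greedy decomposition writes it with at most $\tau^2$ distinct paths between nodes of $Y$. The copies of one such path form a sweep of variation at most $\tau W(f)$. Apply Lemma 8. ■

## 4 Sweeps on Surfaces

Suppose that a flow is drawn on a surface of Euler genus $\gamma$. Enlarge the nodes to disjoint disks, and replace each arc $e$ by $f_e$ parallel curves. At a node where flow is conserved, the incoming ends can be joined to the outgoing ends by disjoint curves inside the disk. To do so, repeatedly match an incoming end with an outgoing end that is next to it among the unmatched ends.

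Doing this at any chosen set of conserving nodes gives pairwise disjoint curves, which we call *strands*. By acyclicity, each strand follows a directed path.

**Property 10.** *Take $z$ disjoint disks in the surface. At most $3(z+\gamma)$ pairs of them are joined by a piece of a strand that otherwise avoids these disks.*

Indeed, contracting the disks and keeping one piece per pair gives an embedded simple graph, to which Euler's formula applies [17].

**Lemma 11.** *Let $f$ be an $s$–$t$ flow whose support minus $\{s,t\}$ has Euler genus at most $\gamma$. Then $f$ is the load of a sweep of variation at most $\sigma_0W(f)$, where $1\le\sigma_0=O((\gamma+1)^2\log^6\Lambda)$.*

**Proof:** We may assume $W=W(f)>0$. Let the support have $M$ arcs. Subdivide each arc $e$ by $\lceil Mg_e/W\rceil$ new nodes, called *hubs*. There are $\nu\le2M\le2\Lambda$ hubs. From now on each hub has charge one and nothing else is charged. The original variation is at most $W/M$ times the new one. It therefore suffices to achieve variation $O((\gamma+1)^2\nu\log^6\Lambda)$.

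Give each arc at $s$ or $t$ its own copy of that end, so that the whole flow is drawn on the surface. Form strands at all other nodes. There are at most $\Lambda$ strands, each an $s$–$t$ path.

*Step 1: Ribbons.* Rank the hubs from $1$ to $\nu$ uniformly at random. Let $r(x)$ be the rank of $x$, and let $Z_r$ consist of the hubs of rank at most $r$. An *$r$-segment* is the part of a strand between two consecutive members of $Z_r$ on it.

A pair $(p,q)$ is *new at $r$* if an $r$-segment runs from $p$ to $q$ and one of $p,q$ has rank $r$. Its *ribbon* is the sweep of all $r$-segments from $p$ to $q$, listed in the order in which they leave the disk of $p$.

We claim that an interior hub $x$ has at most $\gamma+2$ runs in a ribbon. Suppose that it has $\rho\ge2$ runs in the cyclic order. Choose $\rho$ segments through $x$ and $\rho$ segments avoiding $x$, alternating around $p$. Stop the former at $x$. This gives an embedded connected multigraph with nodes $p,q,x$ and $2\rho$ edges.

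By alternation, every facial walk has length at least four, so there are at most $\rho$ facial walks. Euler's formula gives $3-2\rho+\rho\ge2-\gamma$, that is, $\rho\le\gamma+1$. Breaking the cyclic order adds at most one run, which proves the claim.

*Step 2: Choice of the ranks.* Let $d_r$ be the number of pairs new at $r$. Given $Z_r$, the hub of rank $r$ is uniform in it. Thus each pair joined by an $r$-segment is new with probability $2/r$, and Property 10 gives
$$\mathbb E\,d_r\le6(\gamma+1).$$

For $x\notin Z_r$, let $a(x)$ count the pairs joined by an $r$-segment through $x$. Form the graph on $Z_r\cup\{x\}$ whose edges join hubs of this set that are consecutive on some strand. Let $\deg x$ be the degree of $x$ in it.

Both ends of a pair counted by $a(x)$ are neighbours of $x$. Property 10, applied to these neighbours, gives $a(x)\le3(\deg x+\gamma)$. If $x$ is uniform outside $Z_r$, it is a uniform member of a uniform $(r+1)$-set. Property 10 then gives $\mathbb E\deg x\le6(\gamma+1)$. Hence
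$$\mathbb E\sum_{x\notin Z_r}a(x)\le21(\gamma+1)\nu .$$

By Step 1, the ribbons new at $r$ have expected total variation at most
$$(\gamma+2)\cdot\frac2r\cdot21(\gamma+1)\nu+2\,\mathbb E\,d_r .$$
The last term pays for their ends. Let $X$ be the total variation of all ribbons. By Markov's inequality, with probability at least $1/2$ both
$$X=O((\gamma+1)^2\nu\log\Lambda)\quad\text{and}\quad\sum_r d_r/r=O((\gamma+1)\log\Lambda).\tag{1}$$

A *left record* of a strand is a hub whose rank is smaller than that of every earlier hub on it. Right records are defined from the other end. For a suitable $L=O(\log\Lambda)$, the following hold together with probability at least $3/4$:

- Every strand has at most $L$ left records and at most $L$ right records.
- For every $r$, every $r$-segment has at most $3L\nu/r$ hubs, including its ends.

For the first statement, the number $R$ of records among $i$ randomly ranked items satisfies $\mathbb E\,2^R=i+1$. For the second, a fixed set of at least $L\nu/r$ hubs avoids $Z_r$ with probability at most $e^{-L}$. In both cases we take a union bound over $\Lambda^{O(1)}$ events. Fix ranks satisfying both statements and (1).

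*Step 3: Assembly.* Strands without hubs form a sweep of variation zero. Divide the others into at most $L^2$ groups, according to their numbers of left and right records.

Consider one group. Write $x_1,\dots,x_i$ for the left records of a strand in it, so that $x_i$ is its hub of minimum rank. The part from $x_j$ to $x_{j+1}$ belongs to a ribbon new at $r(x_j)$.

For $j=1,\dots,i$ and each hub $x$, we construct an $s$–$x$ sweep $\mathcal L_j(x)$ such that:

- Its length is the number of strands in the group with $x_j=x$.
- Each of its paths has at most $3jL\nu/r(x)$ hubs.
- The sweeps $\mathcal L_j(x)$ together have the same load as the parts of the strands from $s$ to their $j$-th left records.

For $j=1$, use the initial parts of the strands in any order. They contain only their last hub, so the total variation is at most $\nu$.

To pass to $j+1$, cut $\mathcal L_j(x)$ into at most $d_{r(x)}$ parts. The part for $y$ has one path for each strand with $(x_j,x_{j+1})=(x,y)$. Join it term by term to the $x$–$y$ segments of those strands, taken in ribbon order. Then list all resulting sweeps that end at $y$ one after another. The three conditions are preserved, because $r(y)<r(x)$. By Property 6, the total variation increases by at most
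$$X+3L^2\nu\sum_r d_r/r .$$

Carry out the symmetric construction from $t$ with the right records. At each hub, the two final sweeps have equal length, namely the number of strands in the group whose minimum rank is there. Join them, and list the results for all hubs and groups one after another. We obtain a sweep with load $f$ and variation at most
$$L^2\Big(2\nu+2L\big(X+3L^2\nu\textstyle\sum_r d_r/r\big)\Big).$$
By (1), this is the required bound. ■

**Corollary 12.** *If $f$ is a $Y$-flow whose support minus $Y$ has Euler genus at most $\gamma$, then $V(f,Y)\le|Y|^2\sigma_0W(f)$.*

**Proof:** Decompose $f$ into paths meeting $Y$ exactly in their ends. Apply Lemma 11 to the flow for each pair of ends. ■

Corollary 12 and Lemma 9 prove the last statement of Theorem 7.

## 5 Generalization to Graphs with an Excluded Minor

A graph is *$k$-almost embeddable* if, after deleting at most $k$ nodes called *apices*, it is an edge-disjoint union of a graph $G_0$ and at most $k$ mutually disjoint graphs called *vortices*, with the following properties:

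- $G_0$ is embedded in a surface of Euler genus at most $k$.
- Each vortex has its own disk in the surface. These disks are disjoint, and their interiors avoid $G_0$.
- The nodes that a vortex shares with $G_0$, called its *boundary nodes*, lie on the boundary of its disk.
- Each vortex has a path decomposition of width at most $k$. Its bags $X_v$ are indexed by its boundary nodes in their order around the disk, and $v\in X_v$.

In a tree decomposition, an *adhesion set* is the intersection of two adjacent bags. The *torso* of a bag is the graph induced on it, with all its adhesion sets made into cliques.

**Theorem 13 (Robertson and Seymour [18]).** *For every graph $H$ there is a $k$ such that every $H$-minor-free graph has a tree decomposition with $k$-almost embeddable torsos and adhesion sets of size at most $k$.*

We treat $k$ as a constant and take $\sigma_0$ for $\gamma=k$. We also use two facts about treewidth. A connected graph of Euler genus $\gamma$ and radius $r$ has treewidth $O((\gamma+1)r)$ [11]. Moreover, in a node-weighted graph of bounded treewidth, for any $a\ge1$ one can delete $O(a)$ nodes so that each component has at most a $1/a$ fraction of the weight. For this, repeatedly delete a lowest bag whose remaining subtree exceeds that weight.

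Strands can cross inside vortices, so Section 4 does not apply directly. We shall split the vortices into smaller pieces. A few extra terminals will prevent many pieces from using the same surface arc.

**Lemma 14.** *Let $f$ be a $Y$-flow with $|Y|=O(\log\Lambda)$. Suppose that its support minus $Y$ is a subgraph of a $k$-almost embeddable graph without apices. Then $V(f,Y)\le2^{O(\sqrt{\log\Lambda})}W(f)$.*

**Proof:** A node is *active* if it lies in a vortex, carries flow and is not in $Y$. Let $\mu$ be the number of active nodes. If $\mu=0$, Corollary 12 applies.

We first prove a reduction that makes no assumption on $|Y|$. For every integer $a\ge2$, there are a set $Y'\supseteq Y$ with $|Y'|\le|Y|+O(a)$ and a decomposition into $Y'$-flows
$$f=f_0+\sum_Kf_K,\qquad\sum_KW(f_K)\le10\,W(f).\tag{2}$$
With respect to $Y'$, the flow $f_0$ has no active nodes and each $f_K$ has at most $\mu/a$.

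*Step 1: Separating the vortices.* Call a node of $G_0$ *inner* if it is neither a boundary node nor in $Y$. The *surface arcs* are the arcs of $G_0-Y$ and the arcs between inner nodes and $Y$. Draw the latter with private pendant ends. Form strands of the flow on the surface arcs, joining curves at inner nodes only. Every strand starts and ends at a boundary node or in $Y$.

Define a graph $H_0$ on the boundary nodes. It contains a path through the boundary nodes of each vortex, in order. It also contains an edge for each strand joining two boundary nodes. Add a node inside each vortex disk, adjacent to all its boundary nodes. The resulting graph embeds in the surface and is dominated by at most $k$ nodes. Its components therefore have bounded radius, so $H_0$ has bounded treewidth.

Assign each active node to one boundary node whose bag contains it, and use these counts as weights. Delete a set $S_0$ of $O(a)$ nodes so that every component $K$ of $H_0-S_0$ has weight at most $\mu/a$. Put $S=\bigcup_{v\in S_0}X_v$. Deleting $S_0$ breaks the boundary paths into $I=O(a)$ *intervals*.

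The bags containing a vortex node outside $S$ all lie in one interval. We say that the node *belongs* to this interval and to its component $K$. Two vortex nodes outside $S$ that are joined by a vortex arc or by a strand belong to the same component.

*Step 2: Walls.* Consider the strands starting at boundary nodes outside $S\cup Y$, and process the inner nodes in topological order. Declare a node a *forward wall* if strands from at least six different intervals reach it without having passed an earlier forward wall.

Let there be $z$ forward walls. Thicken each interval to a disk, using a strip inside its vortex disk. Each wall is joined to six of these disks by strand pieces that avoid all other walls and intervals. Property 10 gives
$$6z\le3(z+I+k),$$
so $z\le I+k=O(a)$.

The *initial part* of one of these strands ends at its first forward wall, or is the whole strand if it meets none. The tail of an arc on an initial part is either its starting node or an inner node that is not a wall. Hence each arc lies on initial parts from at most five intervals.

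Remove the initial parts. Every remaining curve starts in $Y$, in $S$ or at a forward wall. Consider those that end at boundary nodes outside $S\cup Y$, and apply the same procedure to them in reverse. This gives $O(a)$ *backward walls* and a *final part* of each such curve. Each arc lies on final parts from at most five intervals.

*Step 3: The decomposition.* Let $Y'$ consist of $Y$, $S$ and all walls. For a component $K$, let $f_K$ be the sum of

- the initial parts starting in $K$,
- the final parts ending in $K$, and
- the flow on the non-surface arcs that have an end outside $Y'$ belonging to $K$.

By Step 1, no flow is assigned twice. Moreover, all flow at a vortex node outside $Y'$ is assigned to the component of that node. Initial and final parts have no ends at inner nodes outside $Y'$. Thus each $f_K$ is a $Y'$-flow with at most $\mu/a$ active nodes.

The remainder $f_0$ is a $Y'$-flow without active nodes. Each surface arc occurs in at most ten flows $f_K$, and every other arc in at most one. This proves (2).

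*Step 4: Recursion.* Take $a=\lceil2^{\sqrt{\log_2\Lambda}}\rceil$ and apply the reduction recursively. Initially $\mu\le2\Lambda$, so the depth is $d=O(\sqrt{\log\Lambda})$. All terminal sets have size at most $\tau=O(\log\Lambda+ad)$. Lemma 9 and Corollary 12 give
$$V(f,Y)\le(\tau^3+\tau^2\sigma_0)W(f)+\sum_KV(f_K,Y').$$
By (2), the total is at most $10^{d+1}(\tau^3+\tau^2\sigma_0)W(f)=2^{O(\sqrt{\log\Lambda})}W(f)$. ■

**Proof of Theorem 7:** Apply Theorem 13 to the support of $f$ minus $\{s,t\}$. Assign each arc to one bag containing its ends other than $s$ and $t$.

For a subtree $\mathcal T$ of the decomposition, let $f_{\mathcal T}$ be the flow on the arcs assigned to it. Let $Y_{\mathcal T}$ consist of $s$, $t$ and the adhesion sets of the tree edges leaving $\mathcal T$. Then $f_{\mathcal T}$ is a $Y_{\mathcal T}$-flow.

Start with the whole tree. In the current subtree $\mathcal T$, remove a bag $X$ such that each remaining subtree $\mathcal T_i$ has at most half of the arcs, and recurse. Subtrees without arcs need no work. The depth is $O(\log\Lambda)$. Each step gives a subtree one more leaving edge, so all terminal sets have size at most $\tau=O(\log\Lambda)$.

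Take optimal collections for the pairs $(f_{\mathcal T_i},Y_{\mathcal T_i})$, with at most $\tau^2$ sweeps each. Regard each arc assigned to $X$ as a sweep of identical one-arc paths. Form the quotient $f'$ of all these sweeps. Give charge $W(f_{\mathcal T_i})$ to arcs coming from $\mathcal T_i$, and keep the charges of the other arcs. Then $W(f')\le\tau^2W(f_{\mathcal T})$.

Every node of $Y_{\mathcal T_i}\setminus Y_{\mathcal T}$ lies in the adhesion set between $\mathcal T_i$ and $X$. Therefore the support of $f'$ minus $Y_{\mathcal T}$ is a subgraph of the torso of $X$. Add the apices of this torso to the terminals, apply Lemma 14, and remove them again by Lemma 9. Lemma 8 now gives
$$V(f_{\mathcal T},Y_{\mathcal T})\le2^{O(\sqrt{\log\Lambda})}W(f_{\mathcal T})+\sum_iV(f_{\mathcal T_i},Y_{\mathcal T_i}).$$
Subtrees at the same depth have disjoint arc sets. Summing over the $O(\log\Lambda)$ depths proves the theorem. ■

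## 6 Approximation Algorithm

The algorithm uses no embedding or tree decomposition. It needs only the existence of a sweep of small variation.

### 6.1 Competing with a Sweep

Fix integers $b\ge2$ and $h\ge1$, and put $\eta=1/(4h)$. Consider a network with charges $g$, unit costs $\ell$ and positive integer capacities $u$. A sweep is *admissible* if its load is at most $u$.

Let $\mathcal S$ have $b^j$ paths. Divide it into $b$ equal consecutive blocks, and divide these recursively. The whole sweep also counts as a block. Let $n_e$ be the number of maximal blocks all of whose paths contain $e$, and put
$$\operatorname{price}(\mathcal S)=\sum_eg_en_e+\sum_e\ell_e\operatorname{load}_e(\mathcal S).$$
For $j\le h$, each run consists of at most $2bh$ maximal blocks. Hence
$$\sum_eg_en_e\le2bh\operatorname{var}(\mathcal S).\tag{3}$$

For weights $w\ge0$ and an integer vector $z\ge0$, define
$$\Phi_w(z)=\sum_{e:\,z_e>0}g_e+\sum_e\ell_ez_e+\sum_ew_e\big((1+\eta/u_e)^{z_e}-1\big),$$
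$$\Psi_w(\mathcal S)=\operatorname{price}(\mathcal S)+\eta\sum_ew_e\operatorname{load}_e(\mathcal S)/u_e .$$

The procedure $\mathrm{Route}(j,p,q,w)$ forms the following *candidates* for every ordered pair $p',q'$ of distinct nodes.

1. For each arc $e$ from $p'$ to $q'$ with $u_e\ge b^j$, it forms the vector equal to $b^j$ on $e$ and zero elsewhere.
2. If $j\ge1$, it forms $z^1+\dots+z^b$, provided that all the following calls succeed:
$$z^i=\mathrm{Route}(j-1,p',q',w^i),\qquad w^1=w,\qquad w_e^{i+1}=w_e^i(1+\eta/u_e)^{z_e^i}.$$

It regards each candidate as an arc from $p'$ to $q'$ of length $\Phi_w$, and finds a shortest $p$–$q$ path. It returns the coordinatewise maximum of the candidates on that path. It fails if there is no such path.

**Lemma 15.** *Let $0\le j\le h$ and $\kappa_j=(1/2-j\eta)^{-1}$. Any vector $z$ returned by $\mathrm{Route}(j,p,q,w)$, used as capacities, supports a $p$–$q$ flow of value $b^j$. If $\mathcal S$ is an admissible $p$–$q$ sweep with $b^j$ paths, the call succeeds and $\Phi_w(z)\le\kappa_j\Psi_w(\mathcal S)$.*

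**Proof:** We use induction on $j$. Every candidate supports $b^j$ units between its ends. Every $p$–$q$ cut is crossed forward by some candidate on the chosen path. The first claim follows by the max-flow min-cut theorem. Also, the value of $\Phi_w$ on a coordinatewise maximum is at most the sum of its values on the vectors involved.

By acyclicity, the arcs common to all paths of $\mathcal S$ occur in the same order on each path. They divide $\mathcal S$ into common arcs and *stretches*, which are sweeps with no common arc. The value $\Psi_w(\mathcal S)$ is the sum over these pieces. It suffices to find, for each piece, a candidate of length at most $\kappa_j$ times its value.

For a common arc, use the first kind of candidate. The bound holds because $\kappa_j\ge2$ and
$$(1+\eta/u_e)^{b^j}-1\le2\eta b^j/u_e.$$
If $j=0$, there are no other pieces.

Let $\mathcal S'$ be a stretch, with blocks $\mathcal S_1,\dots,\mathcal S_b$ of $b^{j-1}$ paths. Its price is the sum of their prices. By induction, the second kind of candidate exists for its ends. Put $C=\sum_i\Phi_{w^i}(z^i)$. The exponential terms telescope, so
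$$\Phi_w\Big(\sum_iz^i\Big)\le C,\qquad\sum_e(w_e^{b+1}-w_e)\le C.$$
Using induction, monotonicity of the weights and admissibility, we get
$$C\le\kappa_{j-1}\sum_i\Psi_{w^i}(\mathcal S_i)\le\kappa_{j-1}\Psi_{w^{b+1}}(\mathcal S')\le\kappa_{j-1}\big(\Psi_w(\mathcal S')+\eta C\big).$$
Since $1/\kappa_j=1/\kappa_{j-1}-\eta$, it follows that $C\le\kappa_j\Psi_w(\mathcal S')$. ■

### 6.2 Meeting the Demands

**Proof of Theorem 3:** Let $x^*$ be an integral acyclic optimal flow, of cost OPT. We may replace all capacities larger than $B$ by $B$. A maximum flow computation on the arcs with $g_e=\ell_e=0$ settles the case $\mathrm{OPT}=0$.

Put
$$M=2m+n,\qquad b=\lceil M^{1/h}\rceil,\qquad Q=b^h,\qquad\alpha=\lceil4h\log_2(5M+1)\rceil.$$
Let $\sigma\ge1$ be the bound of Theorem 7 for $\Lambda=Q(n+1)$. Ordinary path decomposition lets us assume $\sigma\le M$. Suppose for now that we know a number $P$ with
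$$2bh\sigma\,\mathrm{OPT}\le P\le4bh\sigma\,\mathrm{OPT}.$$

We maintain $0\le x\le u$, starting from $x=0$. Its *deficiency* is $\Delta(x)=\sum_v(\beta_v-\partial x(v))_+$.

*One round.* Form the residual network of $x$. Forward arcs keep their charges and unit costs, and backward arcs are free. Add free arcs from a source $s$ to the nodes with remaining supply, and from the nodes with remaining demand to a sink $t$, with those amounts as capacities. This network has at most $M$ arcs.

The difference $x^*-x$ gives an $s$–$t$ flow of value $\Delta=\Delta(x)$ and cost at most OPT. Remove its cycles, and decompose it into at most $M$ paths. Round the path flows down to multiples of $\delta=\Delta/(2Q)$. This loses at most $\Delta/2$, so we can retain exactly $Q$ units of size $\delta$.

Measure flow in these units. Thus we multiply unit costs by $\delta$, and divide capacities by $\delta$ and round them down. Delete arcs of capacity zero, and call the new capacities $u'$. By Theorem 7 and (3), there is an admissible sweep with $Q$ paths and price at most $P$.

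Call $\mathrm{Route}(h,s,t,w)$ with $w_e=P/M$. Since $\kappa_h=4$, Lemma 15 gives
$$\Phi_w(z)\le4(P+\eta P)\le5P.$$
Therefore $(1+\eta/u'_e)^{z_e}\le5M+1$ for every arc. As $1+y\ge2^y$ on $[0,1]$, this implies $z_e\le\alpha u'_e$.

Find an integral flow of value $Q$ within $z$, multiply it by $\delta/\alpha$, and augment $x$ by it. All capacities are respected. The cost of $x$ increases by at most $5P$, and its deficiency is multiplied by $1-1/(2\alpha)$.

*Termination.* After $R=\lceil2\alpha\ln 2B\rceil$ rounds, we have $\Delta(x)\le1/2$ and the cost is at most $5PR$. Consider the vectors $x'$ supported within the support of $x$ and satisfying
$$0\le x'\le u,\qquad\lfloor\partial x\rfloor\le\partial x'\le\lceil\partial x\rceil .$$
By total unimodularity, they form an integral polytope. Since $\beta$ is integral, $\Delta$ is affine on this polytope and is a nonnegative integer at each vertex.

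Write $x$ as a convex combination of vertices. At least half of the weight is on vertices of deficiency zero, which are feasible flows. One of them has linear cost at most twice that of $x$. Hence a minimum linear cost flow on the support of $x$ is feasible and has total cost at most
$$10PR=O\big(bh^2\sigma\log m\cdot\log 2B\big)\,\mathrm{OPT}.\tag{4}$$

*Parameters and running time.* OPT lies between the smallest positive cost coefficient and $\sum_e(g_e+B\ell_e)$. It therefore suffices to try polynomially many powers of two for $P$. We abandon a trial if Route fails or returns $\Phi_w(z)>5P$, and we output the best feasible flow found.

Each call to Route makes at most $b(n+2)^2$ recursive calls. Its output entries at level $j$ are at most $b^j$, so the accumulated exponents in the weights are $O(Q)$. Each round adds only $O(\log(Q\alpha))$ bits to a common denominator of $x$. The total time is thus $(bn)^{O(h)}$ times a polynomial in the input length.

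For the first claim, take $h=\lceil2/\varepsilon\rceil$. Then $b=O(m^{\varepsilon/2})$, $Q=O(m)$ and $\sigma=m^{o(1)}$. For the other claims, take $h=\lceil\log_2M\rceil$, so that $b=2$ and $Q\le2M$. Substituting the two bounds of Theorem 7 into (4) gives the stated ratios. Proposition 1 transfers them to BIMCT. ■

## 7 Conclusion and Future Work

The bound inverse tension problem is a fixed-charge flow problem, and on general graphs it inherits the hardness of label cover. For polynomially bounded integer data, excluding any fixed minor yields ratio $O(m^\varepsilon)$ in polynomial time and $2^{O(\sqrt{\log m})}$ in quasi-polynomial time. On surfaces, the quasi-polynomial ratio is polylogarithmic. These results also allow capacities and nonnegative linear costs, and they violate no capacity or demand.

Three questions remain. Lemma 14 is the only source of the factor $2^{O(\sqrt{\log m})}$, so a polylogarithmic bound for vortices would extend to all minor-free classes. We do not know whether a polylogarithmic ratio is attainable in polynomial time. Finally, our guarantees weaken when the supplies are exponentially large, and it would be useful to remove the factor $\log 2B$.
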